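# Adaptive Social Learning over Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive social learning, a step-size $\delta$ sets the time, of order $1/\delta$, that the agents need to react to a change. On a fixed network the error probability $p$ is known to decay exponentially in $1/\delta$, and $N$ identical agents with a doubly-stochastic policy multiply the exponent by $N$. This work asks how many agents a given step-size can put to use. We consider bounded log-likelihood ratios and networks that are infinite or grow as $\delta\to0$. First, we bound the error from both sides for every step-size. On doubly-stochastic networks of bounded degree, $\log\log(1/p)$ at the best agent has the order of the entropy of a random walk run for about $1/\delta$ steps. Second, we compute exact exponents. The $N$-fold gain holds if, and only if, the network mixes in $o(1/\delta)$ steps. On a $D$-dimensional lattice, $\log(1/p)$ grows as $\delta^{-1-D/2}$. On networks with positive entropy rate, the error is *doubly* exponentially small in $1/\delta$. We find the exact rate, and its optimum over directed and over symmetric policies of a given degree. Finally, we show that the adaptation time remains $O(1/\delta)$, uniformly over all networks.

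## I. Introduction and Motivation

In social learning, a group of agents tries to identify a true state $\theta_0$ among $H$ hypotheses by combining private data with the beliefs of neighbors. Bordignon, Matta, and Sayed [1] introduced the Adaptive Social Learning (ASL) strategy, which discounts old evidence through a step-size $\delta$ and thereby tracks changes in a time of order $1/\delta$. They proved that the steady-state error probability decays exponentially in $1/\delta$. For $N$ identical agents and a doubly-stochastic policy, their result reads

$$\log(1/p)\sim N\,\Phi_{\rm ind}/\delta\qquad(\delta\to0,\ N\text{ fixed}),\tag{1}$$

where $\Phi_{\rm ind}$ is the exponent of an isolated agent.

The topology does not appear in (1), and the formula suggests that any accuracy can be bought by adding agents. This cannot be true when neighborhoods are bounded, because evidence is discounted while it travels. In practice $\delta$ is dictated by the environment, while the population may be very large. It is therefore natural to ask: *at a given step-size, how many agents can ASL use, and what accuracy does an unlimited population reach?*

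An example previews the answer. Each agent must decide between "sunny" and "rainy", has a sensor that is right with probability $3/4$, and consults four agents. The population is unlimited. Our results give the following values for $\log(1/p)$:

- order $\delta^{-3/2}$ on a line;
- order $\delta^{-2}$ on a planar grid;
- roughly $e^{0.22/\delta}$ on a tree, which is optimal among symmetric policies;
- roughly $e^{0.56/\delta}$ on the best directed network.

The adaptation time has order $1/\delta$ in all four cases. Thus, in a large network, the topology determines the *form* of the trade-off between adaptation and learning.

Previous analyses of this error probability keep the network fixed. This is so for the exponents in [1], [2], their optimization in [4], and the exact asymptotics in [3], where connectivity contributes a bounded factor. For non-adaptive strategies, the loss due to decentralization is studied in [5], [6], with time going to infinity on a fixed graph. The closest work on finite memory in unbounded networks is [7], which defines an effective number of neighbors for decentralized optimization through a *variance*. We will see that variances cannot detect the doubly exponential regime. Doubly exponential decay is known for nonlinear rules on trees with a static hypothesis and one signal per agent [8], [9]. To the best of our knowledge, it has not been observed for ASL.

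The contributions of this work are: *i)* two-sided error bounds for every network and step-size (Theorem 1); *ii)* an entropy law (Theorem 2); *iii)* exact exponents for networks that vary with $\delta$ (Theorem 3); *iv)* a necessary and sufficient condition for (1) (Theorem 4); *v)* the exact doubly exponential rate and the optimal networks (Theorem 5); and *vi)* a network-independent bound on the adaptation time (Theorem 6).

## II. Background and Problem Formulation

The agents form a finite or countable set $\mathcal V$. At time $i$, agent $k$ observes $\boldsymbol\xi_{k,i}\sim L_k(\cdot|\theta_0)$, where bold symbols denote random quantities. The combination matrix $A=[a_{\ell k}]$ is nonnegative, its columns sum to one, and each neighborhood $\mathcal N_k=\{\ell:a_{\ell k}>0\}$ is finite. For $0<\delta<1$, the ASL strategy [1] updates the beliefs as

$$\boldsymbol\psi_{k,i}(\theta)\propto\boldsymbol\mu_{k,i-1}^{1-\delta}(\theta)\,L_k^{\delta}(\boldsymbol\xi_{k,i}|\theta),\qquad \boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell\in\mathcal N_k}\boldsymbol\psi_{\ell,i}^{a_{\ell k}}(\theta).$$

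For $\theta\ne\theta_0$, introduce the log-belief and log-likelihood ratios

$$\boldsymbol\lambda_{k,i}(\theta)=\log\frac{\boldsymbol\mu_{k,i}(\theta_0)}{\boldsymbol\mu_{k,i}(\theta)},\qquad \boldsymbol x_{k,i}(\theta)=\log\frac{L_k(\boldsymbol\xi_{k,i}|\theta_0)}{L_k(\boldsymbol\xi_{k,i}|\theta)}.$$

They obey the recursion

$$\boldsymbol\lambda_{k,i}(\theta)=\sum_{\ell}a_{\ell k}\big[(1-\delta)\boldsymbol\lambda_{\ell,i-1}(\theta)+\delta\,\boldsymbol x_{\ell,i}(\theta)\big].\tag{2}$$

**Assumption 1 (Independent and bounded evidence).** The data are independent over time and across agents. For every pair of hypotheses, all log-likelihood ratios and all initial log-belief ratios have magnitude at most $B$. $\square$

This covers finite alphabets with positive likelihoods, as well as the Laplace models used in [1]. By (2), the log-belief ratios remain in $[-B,B]$ at all times.

Unrolling (2) shows that agent $k$ gives the observation of age $m\ge1$ made by agent $\ell$ the weight

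$$g_k(m,\ell)=\delta(1-\delta)^{m-1}[A^m]_{\ell k}.$$

These weights sum to one. Write $z=(m,\ell)$ and $\boldsymbol x_z=\boldsymbol x_{\ell,m}$. Reversing time as in [1, Th. 1], the log-belief ratios converge in distribution to the uniformly convergent series

$$\widetilde{\boldsymbol\lambda}_k(\theta)=\sum_z g_k(z)\,\boldsymbol x_z(\theta).\tag{3}$$

We study the steady-state error probability of [1] through the *reliability* $R_k$:

$$p_k=\mathbb P\big[\exists\,\theta\ne\theta_0:\widetilde{\boldsymbol\lambda}_k(\theta)\le0\big],\qquad R_k=\log(1/p_k).$$

The dependence on $\delta$ is left implicit. In a large network, a distant informative agent is of little help, so identifiability must be quantified.

**Assumption 2 (Identifiability within reach).** There is $\underline d>0$ such that, for all $k$ and all $\theta\ne\theta'$,

$$\sum_{m,\ell}g_k(m,\ell)\,D_{\rm KL}\big(L_\ell(\cdot|\theta)\,\|\,L_\ell(\cdot|\theta')\big)\ge\underline d.\qquad\square$$

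Individual agents may still be uninformative. For example, suppose that all agents have self-loops and all nonzero weights are at least $a$. If every agent has, for each ordered pair of hypotheses, an agent with divergence at least $d_1$ within $r$ hops, then $\underline d=(1-\delta)^ra^rd_1$ works.

Most of the sharp constants will be computed in the setting of (1).

**Assumption 3 (Identical agents).** All agents have the same likelihoods, and these are distinct for distinct hypotheses. $\square$

## III. Statistical Descriptors of the Learning Performance

### A. Descriptors of the Network

Let $\boldsymbol w_0=k,\boldsymbol w_1,\ldots$ be the random walk that moves from an agent $k'$ to $\ell$ with probability $a_{\ell k'}$. Let $\boldsymbol\tau$ be independent of the walk, with $\mathbb P[\boldsymbol\tau=m]=\delta(1-\delta)^{m-1}$. Then $\boldsymbol z=(\boldsymbol\tau,\boldsymbol w_{\boldsymbol\tau})$ has law $g_k$. As $\delta\to0$, we have $\delta\boldsymbol\tau\rightsquigarrow\boldsymbol\zeta$, where $\boldsymbol\zeta$ is exponential with unit mean and $\rightsquigarrow$ denotes convergence in distribution.

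We measure the spread of $g_k$ by the *effective sample size* and the *entropy*:

$$M_k(u)=\min\{|S|:g_k(S)\ge u\},\qquad \mathcal E_k=-\sum_zg_k(z)\log g_k(z),$$

where $0<u<1$. Thus $M_k(u)$ is the least number of observations that carry a fraction $u$ of the weight.

A network is a *Cayley network* if $\mathcal V$ is a group and $a_{\ell k}=\nu(k^{-1}\ell)$, where $\nu$ is a probability vector whose finite support generates $\mathcal V$ as a semigroup. Such a network is doubly stochastic, and its descriptors do not depend on $k$. Lattices and regular trees are examples.

### B. Descriptors of the Data

Under Assumption 3, let $\boldsymbol x(\theta)$ be a generic log-likelihood ratio. Following [1], set

$$\Lambda(t;\theta)=\log\mathbb E\,e^{t\boldsymbol x(\theta)},\quad \phi(t;\theta)=\int_0^t\frac{\Lambda(r;\theta)}{r}\,dr,\quad \Phi_{\rm ind}=\min_{\theta\ne\theta_0}\max_{t\le0}\,[-\phi(t;\theta)].$$

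We also need the average evidence $d(\theta)=\mathbb E\,\boldsymbol x(\theta)$ and the most misleading evidence $b(\theta)=-\operatorname{ess\,inf}\boldsymbol x(\theta)$. Both are positive, since $\boldsymbol x(\theta)$ is nonconstant and $\mathbb E\,e^{-\boldsymbol x(\theta)}=1$. Define

$$u^\star=\min_{\theta\ne\theta_0}\frac{d(\theta)}{d(\theta)+b(\theta)},\qquad s^\star=\log\frac1{1-u^\star}=\min_{\theta\ne\theta_0}\log\Big(1+\frac{d(\theta)}{b(\theta)}\Big).$$

Worst-case data carrying a fraction $u^\star$ of the weight just cancel typical data carrying the rest. This fraction is held by the observations of age up to about $s^\star/\delta$.

## IV. Steady-State Analysis

The results of this section hold for every $\delta\in(0,1)$, with constants that do not depend on the number of agents.

**Theorem 1 (Reliability and effective sample size).** Let Assumption 1 hold.

*i)* Under Assumption 2, with $u=\underline d/(4B)$,

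$$2u^2M_k(u)-\log H\le R_k\le B\,M_k(1-u)+\log\frac1{2u}.\tag{4}$$

*ii)* Under Assumption 3, for $0<\epsilon<\min\{u^\star,1-u^\star\}$,

$$c\,M_k(u^\star-\epsilon)-\log H\le R_k\le C\,M_k(u^\star+\epsilon),\tag{5}$$

where $c,C>0$ depend only on $\epsilon$, $B$, and the likelihoods.

*Proof:* See Appendix A. ∎

The proof treats large and small weights separately, a device used by Montgomery-Smith for Rademacher sums [10].

The two sides of (4) involve different quantiles of $g_k$, and for a general probability vector these are unrelated. The Markov structure of ASL lets us control both by one quantity.

**Theorem 2 (Entropy law).** Let Assumptions 1 and 2 hold, and let $A$ be doubly stochastic with $|\mathcal N_k|\le\Delta$ for all $k$. Set $u=\underline d/(4B)$ and $\mathcal E=\sup_k\mathcal E_k$. Then

$$\frac{u^3}{2\sqrt\Delta}\,e^{u\mathcal E/4}-\log H\;\le\;\sup_kR_k\;\le\;B\,e^{\mathcal E/u}+\log\frac1{2u}.\tag{6}$$

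*Proof:* See Appendix B. ∎

Once $\mathcal E$ exceeds a constant, $\log\log(1/p_k)$ at the best agent lies between two constant multiples of $\mathcal E$. On a Cayley network of identical agents, this holds at every agent.

The lower bound is the delicate one. An entropy can be large because part of the mass is spread very thinly, even though the rest sits on a few points. We show that this cannot happen at all agents at once, using a dynamic version of Ruzsa's covering argument [11].

## V. Small-$\delta$ Analysis

We now let $\delta\to0$ and allow the network and the agent $k$ to depend on $\delta$. We first derive a general exponent, then determine when (1) holds, and finally treat the doubly exponential regime.

### A. Error Exponents

Suppose that each agent $\ell$ has a type $j(\ell)$, taken from a fixed finite set, that determines its likelihoods. Write $\Lambda_j$ and $b_j$ for the descriptors of type $j$.

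**Theorem 3 (Error exponents for varying networks).** Let Assumption 1 hold. Suppose that, for some $v_\delta\to\infty$,

$$\big(v_\delta\,g_k(\boldsymbol z),\,j(\boldsymbol w_{\boldsymbol\tau})\big)\rightsquigarrow(\boldsymbol W,\boldsymbol j),\qquad\boldsymbol W\in(0,\infty].$$

Suppose also that, for each $\theta\neq\theta_0$, type $\boldsymbol j$ distinguishes $\theta$ from $\theta_0$ with positive probability. For $t\le0$ let

$$\Psi(t;\theta)=\mathbb E\left[\frac{\Lambda_{\boldsymbol j}(t\boldsymbol W;\theta)}{\boldsymbol W}\right],$$

where the ratio is read as $-t\,b_{\boldsymbol j}(\theta)$ when $\boldsymbol W=\infty$. Then

$$\lim_{\delta\to0}\frac{R_k}{v_\delta}=\min_{\theta\ne\theta_0}\max_{t\le0}\,[-\Psi(t;\theta)],\tag{7}$$

and the maxima are attained.

*Proof:* See Appendix C. ∎

For a fixed primitive network, take $v_\delta=1/\delta$ and give each agent its own type. Then $\boldsymbol j$ is distributed as the Perron vector $(\pi_\ell)$, and $\boldsymbol W=e^{-\boldsymbol\zeta}\pi_{\boldsymbol j}$. Formula (7) reduces to [1, Th. 4] for bounded log-likelihood ratios. Other networks give other scales.

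**Corollary 1 (Lattices).** Let Assumptions 1 and 3 hold on a Cayley network on $\mathbb Z^D$, with $\nu$ symmetric, $\nu(0)>0$, and covariance matrix $\Sigma$. Then

$$R_k\sim\Phi_D\,(2\pi)^{D/2}\sqrt{\det\Sigma}\;\delta^{-1-D/2}.$$

Here $\Phi_D\in(0,\infty)$ is the right side of (7) for $\boldsymbol W=\boldsymbol\zeta^{-D/2}e^{-\boldsymbol\zeta-\boldsymbol\chi/2}$, with $\boldsymbol\chi$ an independent chi-square variable with $D$ degrees of freedom.

*Proof:* See Appendix C. ∎

### B. Validity of the $N$-Fold Gain

For a doubly-stochastic network of $N=N_\delta$ agents, let

$$\mathrm{TV}(m)=\frac12\sum_\ell\Big|[A^m]_{\ell k}-\frac1N\Big|.$$

**Theorem 4 ($N$-fold gain).** Let Assumptions 1 and 3 hold on a family of finite doubly-stochastic networks.

*i)* We always have $\limsup_{\delta\to0}\delta R_k/N\le\Phi_{\rm ind}$. Moreover,

$$\frac{\delta R_k}{N}\to\Phi_{\rm ind}\quad\Longleftrightarrow\quad \mathrm{TV}(\lceil s/\delta\rceil)\to0\ \text{ for every }s>0.$$

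*ii)* Suppose that, for some $s_0>0$, $\mathrm{TV}(\lceil s/\delta\rceil)$ tends to $1$ for $0<s<s_0$ and to $0$ for $s>s_0$. Then

$$\lim_{\delta\to0}\frac{\delta R_k}N=\min_{\theta\ne\theta_0}\max_{t\le0}\big[t\,b(\theta)(e^{s_0}-1)-\phi(t;\theta)\big].\tag{8}$$

This limit is positive if, and only if, $s_0<s^\star$.

*Proof:* See Appendix D. ∎

Part *ii)* concerns networks that mix abruptly at time $s_0/\delta$. The observations younger than this time put their weight on a negligible part of the population, so on the scale $N/\delta$ they take their worst value at no cost. The older observations must then clear the threshold $b(\theta)(e^{s_0}-1)$ instead of zero. The gain per agent vanishes when this threshold reaches the mean $d(\theta)$.

### C. Doubly Exponential Learning

We say that a fixed network has *entropy rate* $h$ at agent $k$ if

$$-\frac1m\log[A^m]_{\boldsymbol w_mk}\to h\quad\text{in probability as }m\to\infty.\tag{9}$$

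**Theorem 5 (Doubly exponential rate and optimal networks).** Let Assumptions 1 and 3 hold.

*i)* If (9) holds, then

$$\lim_{\delta\to0}\delta\log\log\frac1{p_k}=h\,s^\star.\tag{10}$$

*ii)* For $\Delta\ge2$, let $R^{\rm dir}$ be the supremum of $R_k$ over all networks whose neighborhoods have at most $\Delta$ elements. Then

$$\lim_{\delta\to0}\delta\log R^{\rm dir}=s^\star\log\Delta.$$

*iii)* For $\Delta\ge3$, let $R^{\rm sym}$ be the supremum of $R_k$ over all symmetric $A$ in which each agent has at most $\Delta$ neighbors besides itself. Then

$$\lim_{\delta\to0}\delta\log R^{\rm sym}=s^\star h_\Delta,\qquad h_\Delta=\frac{\Delta-2}{\Delta}\log(\Delta-1).$$

The limits in *ii)* and *iii)* are achieved by families of finite networks.

*Proof:* See Appendix E. ∎

The rate (10) is the product of a network factor and a data factor. Parts *ii)* and *iii)* show that symmetry has a price that no choice of weights removes. This price is invisible in (1).

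Every Cayley network satisfies (9), with $h$ equal to its Avez entropy. Moreover, $h=0$ exactly when all bounded harmonic functions are constant [12], [13]. Combining these two facts with (10) gives the following.

**Corollary 2 (Reliability and disagreement).** Under Assumptions 1 and 3, a Cayley network has $\lim_{\delta\to0}\delta\log R_k>0$ if, and only if, the equations

$$y_{k'}=\sum_\ell a_{\ell k'}\,y_\ell,\qquad k'\in\mathcal V,$$

have a bounded nonconstant solution. ∎

Hence the Cayley networks that learn doubly exponentially well are precisely those on which plain averaging of bounded opinions has an equilibrium other than consensus.

## VI. Transient Analysis

### A. Qualitative Description

Suppose that identical agents are in steady state when the truth changes. The expected log-belief ratio is then the same at all agents, and by (2) it evolves as it would for a single agent. This suggests that the gains of Sec. V do not slow adaptation. We now confirm this in terms of error probabilities.

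### B. Quantitative Description

Let the past up to time $0$ be arbitrary, and let $\theta_0$ be true from time $1$ onward. Denote by $p_{k,i}$ the probability that $\boldsymbol\lambda_{k,i}(\theta)\le0$ for some $\theta\ne\theta_0$.

**Theorem 6 (Adaptation time).** Let Assumptions 1 and 3 hold, let $\epsilon$ and $c$ be as in (5), and let $\kappa=\min_{\theta\neq\theta_0}[d(\theta)+b(\theta)]$. On every network,

$$p_{k,i}\le H\,e^{-cM_k(u^\star-\epsilon)}\qquad\text{for all }\ i\ge\frac1\delta\log\frac{4B}{\kappa\epsilon}.$$

*Proof:* See Appendix A. ∎

The guarantee in (5) is therefore restored within $O(1/\delta)$ steps, however slowly the network mixes. When $h>0$, the error is doubly exponentially small in the adaptation time.

No strategy can improve on this form of decay. Suppose that information moves one hop per step and $|\mathcal N_\ell|\le\Delta$ for all $\ell$, with $\Delta\geq2$. Within $T$ steps of a change, at most $4\Delta^T$ new observations can influence agent $k$. If the agent declares $\theta$ with probability at least $1/2$ at time $T$ after a switch from $\theta_0$ to $\theta$, a change of measure shows that it does so with probability at least $\frac12e^{-4B\Delta^T}$ when no switch occurs.

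## VII. Illustrative Examples

We return to the sensors of Sec. I. They have $b=\log3$ and $d=b/2$, so $u^\star=1/3$ and $s^\star=\log(3/2)$.

### A. Four Topologies

Lazy walks on rings and square tori of side $n$ mix in order $n^2$ steps [14]. On non-bipartite $\Delta$-regular Ramanujan graphs with weights $1/\Delta$, the distance $\mathrm{TV}$ drops from $1$ to $0$ at time $(1+o(1))h_\Delta^{-1}\log N$, from every starting agent [15, Th. 1].

In the *de Bruijn network*, the agents are the $N=\Delta^n$ words of length $n$ over $\Delta$ letters. Agent $c_1\cdots c_n$ gives weight $1/\Delta$ to each word $c_2\cdots c_nc$. This network is doubly stochastic, and $\boldsymbol w_m$ is uniform on $\Delta^{\min\{m,n\}}$ agents.

Theorems 4 and 5 and Corollary 1 give the following table.

| Topology | Law (1) holds if and only if | $R_k$ with unlimited population |
|---|---|---|
| Ring / line | $N=o(\delta^{-1/2})$ | order $\delta^{-3/2}$ |
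| Square torus / grid | $N=o(\delta^{-1})$ | order $\delta^{-2}$ |
| Ramanujan graph / tree, $\Delta=4$ | $\log N=o(\delta^{-1})$ | $e^{(0.222\ldots+o(1))/\delta}$ |
| de Bruijn, $\Delta=4$ | $\log N=o(\delta^{-1})$ | $e^{(0.562\ldots+o(1))/\delta}$ |

In the last two rows, set $h=h_4$ and $h=\log4$, respectively. If $\delta\log N\to\alpha\in(0,\infty)$, then (8) applies with $s_0=\alpha/h$. The reliability remains of order $N/\delta$ exactly when $\alpha<hs^\star$. The critical population is therefore $e^{hs^\star/\delta}$, to leading exponential order.

Intermediate laws also occur. For the standard walk on the lamplighter group over $\mathbb Z$, the entropy of $\boldsymbol w_m$ has order $\sqrt m$ (see, e.g., [16]). Then $\mathcal E$ has order $\delta^{-1/2}$, and by Theorem 2 so does $\log\log(1/p_k)$.

### B. Gaussian Data

Boundedness cannot simply be dropped from Assumption 1. If $|\mathcal N_k|\le\Delta$, the observations of age one already give $\sum_zg_k^2(z)\ge\delta^2/\Delta$. The variance of (3) is thus at least of order $\delta^2$, and a Gaussian approximation never predicts more than $R_k=O(\delta^{-2})$.

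For a binary Gaussian shift in mean, (3) is exactly Gaussian, so this ceiling is real. If the agents instead quantize each observation to one bit, with error probability $q<1/2$, Theorem 5 applies with $s^\star=\log(2-2q)$. On a regular tree of degree at least three, quantization then raises the reliability from polynomial to exponential in $1/\delta$.

## VIII. Concluding Remarks

The exponential law of [1] describes networks that mix well before they forget. Beyond that regime, the reliability of ASL is governed by the number of observations that carry a fixed share of the weight, and the logarithm of this number is controlled by a random-walk entropy. This identifies the useful population size and the best networks of a given degree.

Some questions remain open. We have not treated dependence across agents, or unbounded log-likelihood ratios other than the Gaussian example. On inhomogeneous networks, Theorem 1 applies to each agent, whereas the lower bound of Theorem 2 concerns only the best one.

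## Appendix A

We omit $k$ and $\theta$ when they are fixed.

**Lemma 1 (Lower tail).** Suppose that $\boldsymbol x_z-\mathbb E\boldsymbol x_z\ge-K$ almost surely for all $z$. For $0<u<1$ and $\gamma>0$,

$$\mathbb P\big[\widetilde{\boldsymbol\lambda}\le\mathbb E\widetilde{\boldsymbol\lambda}-Ku-\gamma\big]\le\exp\Big(-\frac{\gamma^2M(u)}{2B^2}\Big).$$

*Proof:* Let $S$ index the $M(u)-1$ largest weights. Then $g(S)<u$, so the centered terms in $S$ sum to at least $-Ku$. The event therefore forces the remaining centered terms to sum to at most $-\gamma$.

Each remaining weight is at most $1/M(u)$, whence $\sum_{z\notin S}g^2(z)\le1/M(u)$. Hoeffding's inequality gives the claim. It applies to the infinite sum because the bound on the moment generating function passes to the limit by bounded convergence. ∎

We will also use the following fact. Since $\widetilde{\boldsymbol\lambda}\ge-B\,\mathbb I\{\widetilde{\boldsymbol\lambda}\le0\}$, any law $\mathbb Q$ of the data satisfies

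$$\mathbb E_{\mathbb Q}\widetilde{\boldsymbol\lambda}\le-\gamma\quad\Longrightarrow\quad\mathbb Q[\widetilde{\boldsymbol\lambda}\le0]\ge\gamma/B.\tag{11}$$

*Proof of Theorem 1:* **Part i).** We have $\mathbb E\widetilde{\boldsymbol\lambda}\ge\underline d=4Bu$. Lemma 1 with $K=2B$ and $\gamma=2Bu$ gives $\mathbb P[\widetilde{\boldsymbol\lambda}\le0]\le e^{-2u^2M(u)}$. A union bound over $\theta$ proves the left side of (4).

For the right side, choose $S$ with $|S|=M(1-u)$ and $g(S)\ge1-u$. Let $\mathbb Q$ draw the observations in $S$ under $\theta$ and the others under $\theta_0$. If all were drawn under $\theta$, the mean of $\widetilde{\boldsymbol\lambda}$ would be at most $-4Bu$. The terms outside $S$ change this mean by at most $2Bu$. By (11), $\mathbb Q[\widetilde{\boldsymbol\lambda}\le0]\ge2u$. Since

$$\frac{d\mathbb P}{d\mathbb Q}=\exp\sum_{z\in S}\boldsymbol x_z\ge e^{-B|S|},$$

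we obtain $p_k\ge2u\,e^{-B|S|}$.

**Part ii).** Set $K=d+b$ and $\gamma=K\epsilon/2$. Since $u^\star\le d/K$, we have $d-K(u^\star-\epsilon)-\gamma\ge\gamma$. With $\kappa=\min_\theta[d(\theta)+b(\theta)]$, Lemma 1 gives

$$\mathbb P\big[\widetilde{\boldsymbol\lambda}(\theta)\le\kappa\epsilon/2\big]\le e^{-cM(u^\star-\epsilon)},\qquad c=\frac{\kappa^2\epsilon^2}{8B^2},\tag{12}$$

for every $\theta\ne\theta_0$. This implies the left side of (5).

For the right side, take $\theta$ attaining $u^\star$, and $S$ with $|S|=M(u^\star+\epsilon)$ and $g(S)\ge u^\star+\epsilon$. Let $q=\mathbb P[\boldsymbol x\le-b+\gamma]>0$. Condition on the event that $\boldsymbol x_z\le-b+\gamma$ for all $z\in S$, which has probability $q^{|S|}$. The conditional mean of $\widetilde{\boldsymbol\lambda}$ is at most

$$d-Kg(S)+\gamma\le-\gamma.$$

By (11), $p_k\ge q^{|S|}\gamma/B$. Since $|S|\ge1$ and $\gamma<B$, we may take $C=\log(B/(q\gamma))$. ∎

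*Proof of Theorem 6:* By (2), $\boldsymbol\lambda_{k,i}$ is the sum of two terms. The first comes from the initial state and has magnitude at most $B(1-\delta)^i$. The second is distributed as the part of (3) with $m\le i$, which differs from $\widetilde{\boldsymbol\lambda}$ by at most $B(1-\delta)^i$. Hence

$$\mathbb P[\boldsymbol\lambda_{k,i}\le0]\le\mathbb P[\widetilde{\boldsymbol\lambda}\le2Be^{-\delta i}].$$

For the stated values of $i$ we have $2Be^{-\delta i}\le\kappa\epsilon/2$. Now apply (12) and a union bound. ∎

## Appendix B

**Lemma 2 (Covering lemma).** Let $A$ be doubly stochastic, with $|\mathcal N_\ell|\le\Delta$ and $M_\ell(u)\le M$ for all $\ell$. Then, for all $k$,

$$\mathcal E_k\le\frac2u\log\frac{16\Delta M^2}{u^2}.$$

*Proof:* **Step 1: close points.** For $z=(m,\ell)$ and $z'=(m',\ell')$ in $\mathbb Z\times\mathcal V$, set $G(z,z')=g_\ell(m'-m,\ell')$ if $m'>m$, and $G(z,z')=0$ otherwise. Because $A$ is doubly stochastic, $G$ sums to one in each argument. Let

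$$\eta=\frac u{2M},\qquad F(z)=\{z':G(z,z')\ge\eta\}.$$

Some set of at most $M$ points has $G(z,\cdot)$-mass at least $u$. Its points outside $F(z)$ carry at most $M\eta=u/2$. Therefore

$$G(z,F(z))\ge u/2.\tag{13}$$

Call $z$ and $z''$ *close* if $F(z)\cap F(z'')\ne\emptyset$. Every point is close to itself. Each $F(z)$ has at most $1/\eta$ elements, and each point belongs to $F(z'')$ for at most $1/\eta$ values of $z''$. Thus at most $\eta^{-2}$ points are close to a given point.

**Step 2: landmarks.** Let $\boldsymbol z_m=(m,\boldsymbol w_m)$. Set $\boldsymbol\sigma_1=0$, and let $\boldsymbol\sigma_{j+1}$ be the first $m>\boldsymbol\sigma_j$ at which $\boldsymbol z_m$ is close to none of $\boldsymbol z_{\boldsymbol\sigma_1},\ldots,\boldsymbol z_{\boldsymbol\sigma_j}$. These are stopping times of the walk, and they are finite because the points $\boldsymbol z_m$ are distinct. We call $\boldsymbol z_{\boldsymbol\sigma_j}$ the $j$th landmark. Let $\boldsymbol J\ge1$ be the number of indices with $\boldsymbol\sigma_j<\boldsymbol\tau$.

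Condition on $\boldsymbol\sigma_j<\boldsymbol\tau$ and on the path up to $\boldsymbol\sigma_j$. By the Markov property and the lack of memory of $\boldsymbol\tau$, the endpoint $\boldsymbol z_{\boldsymbol\tau}$ has law $G(\boldsymbol z_{\boldsymbol\sigma_j},\cdot)$. The sets $F(\boldsymbol z_{\boldsymbol\sigma_j})$ are pairwise disjoint by construction, so (13) yields

$$1\ge\sum_j\mathbb P\big[\boldsymbol\sigma_j<\boldsymbol\tau,\ \boldsymbol z_{\boldsymbol\tau}\in F(\boldsymbol z_{\boldsymbol\sigma_j})\big]\ge\frac u2\,\mathbb E\boldsymbol J.\tag{14}$$

**Step 3: counting.** A *move* consists of passing to a close point and then taking one admissible step of the space-time walk. There are at most $\Gamma=\Delta\eta^{-2}$ moves from any point, and $\Gamma\ge2$.

Each $\boldsymbol z_m$ is close to a landmark with $\boldsymbol\sigma_j\le m$, so $\boldsymbol z_{m+1}$ is one move from that landmark. By induction, the $j$th landmark is within $j-1$ moves of $\boldsymbol z_0$. It follows that $\boldsymbol z_{\boldsymbol\tau}$ is within $\boldsymbol J$ moves of $\boldsymbol z_0$.

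Given $\boldsymbol J=j$, the endpoint therefore lies in a deterministic set of at most $2\Gamma^j$ points. Comparing the law of $\boldsymbol J$ with the probabilities $2^{-j}$ shows that its entropy is at most $\mathbb E\boldsymbol J\log2$. Consequently,

$$\mathcal E_k\le\mathbb E\boldsymbol J\log2+\mathbb E\log(2\Gamma^{\boldsymbol J})\le\mathbb E\boldsymbol J\,\log(4\Gamma).$$

The claim follows from (14) and $4\Gamma=16\Delta M^2/u^2$. ∎

*Proof of Theorem 2:* The mean of $-\log g_k(\boldsymbol z)$ is $\mathcal E_k$. By Markov's inequality, the set $\{z:g_k(z)\ge e^{-\mathcal E_k/u}\}$ has mass at least $1-u$. It has at most $e^{\mathcal E_k/u}$ points, so $M_k(1-u)\le e^{\mathcal E/u}$.

In the other direction, $M=\sup_\ell M_\ell(u)$ is finite because the neighborhoods are bounded. Lemma 2 gives

$$M\ge\frac{u}{4\sqrt\Delta}\,e^{u\mathcal E/4}.$$

Substituting the two estimates in (4) proves (6). ∎

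## Appendix C

*Proof of Theorem 3:* Fix $\theta$ and write $v=v_\delta$. We have $|\Lambda_j'|\le B$ and $\Lambda_j'(r)\to-b_j$ as $r\to-\infty$. For $t<0$, the functions $w\mapsto\Lambda_j(tw)/w$ and $w\mapsto\Lambda'_j(tw)$ therefore extend continuously to $[0,\infty]$, with values $-tb_j$ and $-b_j$ at infinity. By independence and weak convergence,

$$\Psi_\delta(t)\triangleq\frac1v\log\mathbb E\,e^{tv\widetilde{\boldsymbol\lambda}}=\mathbb E\left[\frac{\Lambda_{j(\boldsymbol w_{\boldsymbol\tau})}\big(t\,v\,g(\boldsymbol z)\big)}{v\,g(\boldsymbol z)}\right]\longrightarrow\Psi(t),\qquad t\le0.$$

The limit is convex and $B$-Lipschitz. By dominated convergence it is continuously differentiable for $t<0$, with

$$\Psi'(t)=\mathbb E\,\Lambda'_{\boldsymbol j}(t\boldsymbol W)\longrightarrow-\mathbb E\,b_{\boldsymbol j}<0\qquad(t\to-\infty).$$

Hence $t^\star=\sup\{t<0:\Psi'(t)<0\}$ is finite and minimizes $\Psi$ on $(-\infty,0]$. Chernoff's bound gives

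$$\limsup_{\delta\to0}\frac1v\log\mathbb P[\widetilde{\boldsymbol\lambda}\le0]\le\Psi(t^\star).$$

For the matching bound we use the tilting argument of the Gärtner–Ellis theorem [17]. Fix $t<t^\star$ and $0<\gamma<|\Psi'(t)|$, and define

$$\frac{d\mathbb Q}{d\mathbb P}=\exp\{tv\widetilde{\boldsymbol\lambda}-v\Psi_\delta(t)\}.$$

Under $\mathbb Q$, the scaled logarithmic moment generating function at a small argument $r$ converges to $\Psi(t+r)-\Psi(t)=r\Psi'(t)+o(r)$. Chernoff's bound with small $r$ of either sign shows that

$$\mathbb Q\big[|\widetilde{\boldsymbol\lambda}-\Psi'(t)|\le\gamma\big]\to1.$$

On this event $\widetilde{\boldsymbol\lambda}<0$. Undoing the tilt gives

$$\liminf_{\delta\to0}\frac1v\log\mathbb P[\widetilde{\boldsymbol\lambda}\le0]\ge\Psi(t)-t\Psi'(t)-|t|\gamma.$$

Let $\gamma\downarrow0$ and then $t\uparrow t^\star$. The product $t\Psi'(t)$ tends to zero, because either $t^\star<0$ and $\Psi'(t^\star)=0$, or $t^\star=0$ and $\Psi'$ is bounded. The two bounds therefore agree.

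Finally, $p_k$ lies between the largest of the probabilities $\mathbb P[\widetilde{\boldsymbol\lambda}(\theta)\le0]$ and $H$ times that value. This proves (7). ∎

*Proof of Corollary 1:* Take $k=0$. The local central limit theorem [18, Ch. 2] states that

$$\sup_\ell\Big|(2\pi m)^{D/2}\sqrt{\det\Sigma}\,[A^m]_{\ell0}-e^{-\ell^\top\Sigma^{-1}\ell/(2m)}\Big|\to0.$$

The ordinary central limit theorem gives $\boldsymbol w_m^\top\Sigma^{-1}\boldsymbol w_m/m\rightsquigarrow\boldsymbol\chi$. Set $v_\delta=(2\pi)^{D/2}\sqrt{\det\Sigma}\,\delta^{-1-D/2}$. Since $\boldsymbol\tau$ is independent of the walk,

$$v_\delta\,g_0(\boldsymbol z)\rightsquigarrow e^{-\boldsymbol\zeta}\boldsymbol\zeta^{-D/2}e^{-\boldsymbol\chi/2}.$$

Theorem 3 applies and gives a finite limit. The limit is positive because $\boldsymbol W<\infty$ implies $\Psi'(0^-;\theta)=d(\theta)>0$. ∎

## Appendix D

*Proof of Theorem 4:* Take $v_\delta=N/\delta$. Then $v_\delta g_k(\boldsymbol z)=\boldsymbol U_\delta/\boldsymbol Y_\delta$, where

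$$\boldsymbol U_\delta=(1-\delta)^{\boldsymbol\tau-1},\qquad\boldsymbol Y_\delta=\frac1{N[A^{\boldsymbol\tau}]_{\boldsymbol w_{\boldsymbol\tau}k}}.$$

Summing over the values of $\boldsymbol w_{\boldsymbol\tau}$ gives $\mathbb E[\boldsymbol Y_\delta|\boldsymbol\tau]\le1$ and

$$\mathbb E\big[(1-\boldsymbol Y_\delta)^+\big|\boldsymbol\tau\big]=\mathrm{TV}(\boldsymbol\tau),\qquad\mathbb E\big[|1-\boldsymbol Y_\delta|\,\big|\boldsymbol\tau\big]\le2\,\mathrm{TV}(\boldsymbol\tau).\tag{15}$$

**Part i).** By tightness, every sequence $\delta\to0$ has a subsequence along which $(\boldsymbol U_\delta,\boldsymbol Y_\delta)\rightsquigarrow(\boldsymbol U,\boldsymbol Y)$. Here $\boldsymbol U$ is uniform on $(0,1)$ and $0\le\boldsymbol Y<\infty$. Fatou's lemma, applied to $f(\boldsymbol U_\delta)\boldsymbol Y_\delta$ for continuous $f\ge0$, gives $\mathbb E[\boldsymbol Y|\boldsymbol U]\le1$.

Theorem 3 applies along the subsequence with $\boldsymbol W=\boldsymbol U/\boldsymbol Y$, and

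$$\Psi(t)=\mathbb E\left[\frac{f_{t\boldsymbol U}(\boldsymbol Y)}{\boldsymbol U}\right],\qquad f_r(y)=y\,\Lambda(r/y),\qquad f_r(0)=-rb.$$

For $r<0$, strict convexity of $\Lambda$ gives

$$f_r''(y)=\frac{r^2\Lambda''(r/y)}{y^3}>0,\qquad f_r'(1)=\Lambda(r)-r\Lambda'(r)<0.$$

Thus $f_r(y)\ge\Lambda(r)+f_r'(1)(y-1)$ on $[0,\infty)$, with equality only at $y=1$. Conditioning on $\boldsymbol U$ and using $\mathbb E[\boldsymbol Y|\boldsymbol U]\le1$, we obtain

$$\Psi(t)\ge\mathbb E\big[\Lambda(t\boldsymbol U)/\boldsymbol U\big]=\phi(t).$$

If $\boldsymbol Y=1$ almost surely, equality holds and the limit in (7) is $\Phi_{\rm ind}$. Otherwise the inequality is strict for all $t<0$. The minimum of $\Psi$ is attained and $\Psi(0)=0>\min\phi$, so $\min\Psi>\min\phi$ for every $\theta$. The limit in (7) is then strictly below $\Phi_{\rm ind}$.

This proves the bound on the limit superior. It also shows that $\delta R_k/N\to\Phi_{\rm ind}$ exactly when $\boldsymbol Y_\delta\to1$ in probability. By (15), this is equivalent to $\mathbb E\,\mathrm{TV}(\boldsymbol\tau)\to0$. Since $\mathrm{TV}$ is nonincreasing and $\delta\boldsymbol\tau\rightsquigarrow\boldsymbol\zeta$, the latter is equivalent to the stated condition.

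**Part ii).** By (15) and monotonicity of $\mathrm{TV}$, the limit $\boldsymbol Y$ equals $0$ when $\boldsymbol U>e^{-s_0}$ and $1$ when $\boldsymbol U<e^{-s_0}$. Hence

$$\Psi(t)=-tb\,(1-e^{-s_0})+\phi(te^{-s_0}).$$

Using $te^{-s_0}$ as the variable in (7) gives (8). The bracket in (8) is concave in $t$, vanishes at $t=0$, and has slope $b(e^{s_0}-1)-d$ there. Its maximum over $t\le0$ is positive exactly when this slope is negative. This holds for all $\theta$ exactly when $s_0<s^\star$. ∎

## Appendix E

*Proof of Theorem 5:* **Part i).** Let $\boldsymbol I=-\log g_k(\boldsymbol z)$. By (9) and the independence of $\boldsymbol\tau$ from the walk,

$$\delta\boldsymbol I=\delta\log\frac1\delta+\delta(\boldsymbol\tau-1)\log\frac1{1-\delta}-\delta\log[A^{\boldsymbol\tau}]_{\boldsymbol w_{\boldsymbol\tau}k}\rightsquigarrow h\boldsymbol\zeta.\tag{16}$$

Fix $s>0$ and set $u=1-e^{-s}$. If $r>hs$, the set $\{z:g_k(z)\ge e^{-r/\delta}\}$ has mass tending to $\mathbb P[h\boldsymbol\zeta\le r]>u$. Thus $M_k(u)\le e^{r/\delta}$ for small $\delta$.

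If $0<r<r'<hs$, any set of at most $e^{r/\delta}$ points has mass at most

$$\mathbb P[\delta\boldsymbol I\le r']+e^{(r-r')/\delta},$$

which is eventually below $u$. Together with $M_k(u)\ge1$, these bounds give $\delta\log M_k(u)\to hs$.

All weights are at most $\delta$, so $M_k(u)\ge u/\delta$ and the term $\log H$ in (5) is negligible. Applying (5) and letting $\epsilon\downarrow0$ proves (10). The argument used only (16), so it also applies to varying networks that satisfy (16).

**Part ii).** Fix $s>s^\star$ and let $n=\lceil s/\delta\rceil$. The observations of age at most $n$ carry mass at least $1-e^{-s}>u^\star$. At most $2\Delta^n$ of them have positive weight. By (5),

$$\limsup_{\delta\to0}\delta\log R^{\rm dir}\le s\log\Delta,$$

and we let $s\downarrow s^\star$.

Conversely, take de Bruijn networks with word length $n_\delta$ such that $\delta n_\delta\to\infty$. Then $[A^m]_{\boldsymbol w_mk}=\Delta^{-m}$ for $m\le n_\delta$, so (16) holds with $h=\log\Delta$.

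**Part iii).** We use the following result of Virág [19, Th. 1(a) and Fact 2].

*Consider the random walk on a graph with symmetric edge weights, started at $o$. Let $Z$ be a vertex set at distance at least $r+1$ from $o$, and let $\omega_o$ and $\omega_Z$ be the total weights at $o$ and at the vertices of $Z$. Suppose that $\rho>1$ satisfies $(\rho-1)^2\rho^{r-2}\ge2\omega_Z/\omega_o$, and that $1<a<(\rho+1)/(\rho-1)$. Then the probability of hitting $Z$ within $ar+1$ steps is at most $e^{-\iota r}$, where $\iota>0$ depends only on $\rho$ and $a$.*

Fix $s>s^\star$ and $(\Delta-2)/\Delta<\beta<1$. Choose $\rho>\Delta-1$ such that $a=1/\beta<(\rho+1)/(\rho-1)$. Let $n=\lceil s/\delta\rceil$ and $r=\lceil\beta n\rceil$.

With edge weights $a_{\ell k}$, every agent has total weight one. The sphere of radius $r+1$ around $k$ has at most $\Delta(\Delta-1)^r$ agents, so the condition on $\rho$ holds for small $\delta$, uniformly over the networks. Since $ar\ge n$, the walk stays in the ball of radius $r$ for $n$ steps with probability at least $1-e^{-\iota r}$.

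This ball has at most $3(\Delta-1)^r$ agents. Hence some set of at most $3n(\Delta-1)^r$ observations has mass at least $1-e^{-s}-e^{-\iota r}$. For small $\delta$, this exceeds $u^\star+\epsilon$ with a fixed $\epsilon>0$. By (5),

$$\limsup_{\delta\to0}\delta\log R^{\rm sym}\le s\beta\log(\Delta-1).$$

Letting $s\downarrow s^\star$ and $\beta\downarrow(\Delta-2)/\Delta$ gives the upper bound.

Conversely, consider the $\Delta$-regular tree with weights $1/\Delta$. The distance of $\boldsymbol w_m$ from $k$, divided by $m$, tends to $(\Delta-2)/\Delta$. Given this distance, $\boldsymbol w_m$ is uniform on the corresponding sphere. The distance takes at most $m+1$ values, so its own negative log-probability has mean at most $\log(m+1)$. It follows that (9) holds with $h=h_\Delta$.

Finite $\Delta$-regular graphs of arbitrarily large girth exist. If the girth multiplied by $\delta$ tends to infinity, their weights agree with those of the tree outside a set of vanishing mass, so they also satisfy (16) with $h=h_\Delta$. ∎
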